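# Honest penalties for arbitrarily dependent data: a gap theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how small a data based penalty can be on iid samples when it must bound the prequential estimation error under every form of dependence. For zero-one losses there are two possibilities. Either its worst case mean stays above a fixed constant at every sample size, or it can be made $O(n^{-1/2}\ln^2 n)$. The second case occurs exactly when a test of randomness rejects the zeros on some branch of every deep mistake tree. It covers all o-minimal classes, such as sigmoid networks of fixed architecture. The factor beyond $n^{-1/2}$ cannot always be made constant: for one class it is at least the square root of the inverse Ackermann function.

**Keywords** Davenport–Schinzel sequence · Mistake tree · Prequential risk · Random penalty · Wild bootstrap

## 1 Introduction

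This paper finds, up to a logarithmic factor and for every countable class of zero-one losses, the size of the best penalty that is valid without assumptions on the data.

Sancetta (2010) shows that a wild bootstrap penalty asymptotically controls the estimation error of the prequential risk, although the penalty ignores dependence. His entropy condition excludes classification, and some restriction is unavoidable. For binary classes, the martingale law of large numbers holds uniformly over all processes exactly when the Littlestone dimension is finite (Rakhlin et al. 2015; see Alon et al. 2021 for the rate). Even thresholds on the line fail this requirement. However, a penalty may inspect the sample and become large when necessary. The question is how much of the iid rate it can then retain.

The closest work is Zhou et al. (2026). They give observable bounds, valid for all processes and of order $\sqrt{\ln n/n}$ on iid data, for halfspaces, combinations of coordinate thresholds and classes of VC dimension one. They construct a class of VC dimension two for which a constant error can be hidden in a sample that looks iid. For general VC classes they express the limiting hidden error through a game over exchangeable mixtures.

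The present paper concerns the rate for a general class. It shows that a nontrivial penalty at a single sample size already implies a nearly root-$n$ penalty at all sample sizes. It also characterizes the classes for which this happens, and proves that the exact root-$n$ rate can fail among them. To my knowledge these three results are new.

Section 2 states the results and relates them to the bootstrap. Section 3 constructs the class behind the lower bound. Proofs are collected in Sect. 4.

### 1.1 Background

#### 1.1.1 Prequential risk

Let $\mathcal Z$ be a standard Borel space and $\mathfrak F$ a nonempty countable class of Borel functions $\mathcal Z\to\{0,1\}$. Let $Z_1,\dots,Z_n$ be adapted to a filtration $(\mathcal F_i)$, and let $P_i$ be the conditional law of $Z_i$ given $\mathcal F_{i-1}$. Writing $Pf=\int f\,dP$, set
$$\mathcal R(f):=\frac1n\sum_{i=1}^nP_if,\qquad \mathcal R_n(f):=\frac1n\sum_{i=1}^nf(Z_i),\qquad \Delta_n:=\sup_{f\in\mathfrak F}[\mathcal R(f)-\mathcal R_n(f)].$$

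#### 1.1.2 Mistake trees

A *mistake tree* of depth $L$ is a complete binary tree of that depth whose internal nodes are points of $\mathcal Z$. The two edges leaving a node are labelled 0 and 1. For every branch, some $f\in\mathfrak F$ must take the labels of the branch at its nodes. In particular, no point occurs twice on a branch. The Littlestone dimension is the supremum of the possible depths.

The *zeros* of a branch are the nodes that it leaves by the edge 0, listed in order. The *ones* are defined likewise.

## 2 The size of an honest penalty

Fix $\delta\in(0,1/2)$.

**Definition 1** A Borel function $pen_n:\mathcal Z^n\to[0,1]$ is *honest* if $\Pr(\Delta_n>pen_n(Z_1,\dots,Z_n))\le\delta$ for every adapted sequence. Define
$$\rho_n(\mathfrak F):=\inf_{pen_n\text{ honest}}\ \sup_P\int pen_n\,dP^n,$$
where $P$ ranges over the probability measures on $\mathcal Z$.

*Remark 1* Honesty is what model selection requires. Give each of $\mathfrak F_1,\dots,\mathfrak F_K$ an honest penalty, and let $\hat f$ minimize the penalized empirical risk. For any fixed $f_k\in\mathfrak F_k$, Azuma's inequality gives, with probability at least $1-(K+1)\delta$,
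$$\mathcal R(\hat f)\le\mathcal R_n(f_k)+pen_n(\mathfrak F_k)\le\mathcal R(f_k)+pen_n(\mathfrak F_k)+\sqrt{\ln(1/\delta)/(2n)}.$$

**Condition 1** There are integers $1\le r\le L$ and a Borel set $T\subset\mathcal Z^r$ such that:

(i) $P^r(T)\le1/2$ for every $P$;

(ii) every mistake tree of depth $L$ has a branch with at least $r$ zeros, the first $r$ of which form an element of $T$.

*Example 1* If the Littlestone dimension is finite, take $T=\emptyset$ and $L$ large. For thresholds $1\{z>\theta\}$, the zeros of every branch increase, so we may take $r=L=2$ and $T=\{z_1<z_2\}$.

**Theorem 1** *The following are equivalent:*

(a) *$\rho_n(\mathfrak F)<(1-2\delta)/4$ for some $n$;*

(b) *Condition 1 holds;*

(c) *there is a constant $C=C(\mathfrak F,\delta)$ such that $\rho_n(\mathfrak F)\le Cn^{-1/2}\ln^2n$ for all $n\ge2$.*

If some $f\in\mathfrak F$ is nonconstant, the central limit theorem gives $\liminf\sqrt n\rho_n>0$. The exponent of the optimal penalty is then either $0$ or $1/2$. No class has rate $n^{-1/3}$ or $1/\ln n$. The example of Zhou et al. (2026) shows that exponent $0$ occurs among VC classes.

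*Remark 2* The penalty constructed for (c) equals $Cn^{-1/2}\ln^2n$ when the sample passes a test, and one otherwise. For large $n$, iid samples pass with probability at least $1-1/n$. No claim is made about computational efficiency. The upper bound allows any filtration, while all lower bounds use the natural one.

### 2.1 Bootstrap penalties

In the present scaling, the wild bootstrap penalty is
$$pen_n^*:=\mathbb E_\pi\sup_{f\in\mathfrak F}\frac1n\sum_{i=1}^n\pi_if(Z_i),$$
with iid bounded or Gaussian weights of mean zero and variance one. It is symmetric in the observations, and no correction that keeps this symmetry can help. The next result extends to all classes of infinite Littlestone dimension an obstruction that Zhou et al. (2026) exhibit for tree paths and halfspaces.

**Proposition 1** *If the Littlestone dimension is infinite, every symmetric honest penalty satisfies $\sup_P\int pen_n\,dP^n\ge(1-2\delta)/4$.*

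One might instead test the order of the sample and report a multiple of $pen_n^*+n^{-1/2}$ when the test is passed. For a VC class this quantity is $O(n^{-1/2})$ at every sample (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.4). Such a procedure can fail even under Condition 1. Let $\alpha$ denote the inverse Ackermann function.

**Theorem 2** *There is a class of VC dimension at most two, on a countable space, which satisfies Condition 1 and has the following property. For some $c>0$ and distributions $P^{(n)}$, every honest penalty is at least*
$$c\sqrt{\alpha(n)/n}$$
*with probability at least $1-\delta-o(1)$ under iid sampling from $P^{(n)}$.*

The factor $\ln^2n$ in Theorem 1 therefore cannot be replaced by a constant. Its optimal order, between $\sqrt{\alpha(n)}$ and $\ln^2n$, is not determined here.

### 2.2 Checking Condition 1

A first order structure is called NIP if each of its definable families is a VC class.

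**Theorem 3** *Suppose that $\mathfrak F$ is contained in a family definable in an NIP structure, and that the definable subsets of the powers of $\mathcal Z$ are Borel. Then Condition 1 holds.*

This applies to every o-minimal expansion of the real field (Laskowski 1992), including the real exponential field (Wilkie 1996). Hence Theorem 1(c) holds for the classification loss of any fixed architecture of ReLU or sigmoid networks, with rational weights say.

## 3 A class with an inverse Ackermann factor

For each large $n$, Lemma 8 below supplies a sequence $D=(D_1,\dots,D_\lambda)$ over a finite alphabet $\Xi$. It has no subsequence $xyxyx$ with $x\ne y$, yet it shares a long subsequence of distinct symbols with a random word of length $n$.

Let $\mathcal Z_n$ consist of the points $z=(\xi,z_1,\dots,z_\lambda)$, where $\xi\in\Xi$ is the *tag* and $z_k:\Xi\to\mathbb Z/q_k\mathbb Z$. The values of $z_k$ are the *entries of level $k$*. A *cylinder of level $p$* is the set of points with tag $D_p$ and prescribed $z_1,\dots,z_p$.

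Choose $q_p\ge n^2$ recursively, large enough to allow an injective code $\kappa_p(B_1,\dots,B_i;p')$ with nonzero values in $\mathbb Z/q_p\mathbb Z$. Its arguments are an integer $1\le p'\le\lambda$ and a possibly empty list of cylinders of increasing levels below $p$.

A *chain* is a list of cylinders $B_1,B_2,\dots$ with distinct tags and levels $p_1<p_2<\cdots$ satisfying the following. Whenever $i<j$, and $z\in B_i$ and $z'\in B_j$ have tags $\xi$ and $\xi'$,
$$z_k(\xi')+z_k'(\xi)=\begin{cases}0,&k<p_i,\\ \kappa_{p_i}(B_1,\dots,B_{i-1};p_j),&k=p_i.\end{cases}\tag{1}$$
Let $\mathcal Z$ be the disjoint union of the $\mathcal Z_n$. The class in Theorem 2 contains, for every chain in every $\mathcal Z_n$, the indicator of the union of its cylinders.

Equation (1) lets two points of a chain reveal its earlier part, which keeps the VC dimension small. At the same time, the entries of an unobserved point act as one-time pads for later observations.

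## 4 Technical details and proofs

**Notation 1** The constant $C$ may change from line to line. It never depends on the law of the data or on the sample sizes being varied.

We use Sauer's lemma and the VC inequality (Devroye et al. 1996, Chaps. 12 and 13). Over a VC class, the empirical measure of $s$ iid points is uniformly within a fixed $\epsilon$ of their law, except with probability $Ce^{-s/C}$. The same holds for two independent empirical measures. We also use, for a random variable $V\in[0,1]$, the convexity bounds
$$\mathbb Ee^{V/3}\le e^{\mathbb EV/2},\qquad\mathbb Ee^{-V}\le e^{-\mathbb EV/2}.\tag{2}$$

In Theorem 1, (c) clearly implies (a). For the other implications, a penalty or a test is turned into a forecaster that makes boundedly many mistakes but abstains on most points. The main step, Lemma 4, shows that about $\sqrt n$ such forecasters jointly cover almost everything, although their abstention regions move with time.

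### 4.1 Free sets and ranks

Fix a Borel function $\psi:\mathcal Z^k\to[0,1]$ and $\eta\in(0,1]$. A *word* $o$ is a finite sequence in $\mathcal Z\cup\{*\}$. Let $\psi_Q(o):=\mathbb E\psi(X_1,\dots,X_k)$, where $X_i$ is the $i$th letter of $o$ if that letter exists and lies in $\mathcal Z$, and the other $X_i$ are iid with law $Q$. Then
$$\psi_Q(o*)=\psi_Q(o)=\int\psi_Q(oa)\,Q(da).\tag{3}$$
Define the *free set*
$$A(Q,o):=\{a\in\mathcal Z:\psi_Q(oa)\le\psi_Q(o)+\eta\}.$$

**Lemma 1** *For all $Q$ and $o$, $Q(A(Q,o))\ge\eta/2$. If $\hat Q$ is the empirical measure of $s$ iid draws from $Q$, then, with $C=C(k,\eta)$,*
$$\Pr\{Q(A(\hat Q,o))<\eta/4\}\le Ce^{-s/C}.$$

*Proof* By (3) and Markov's inequality, $\{a:\psi_Q(oa)\le\psi_Q(o)+x\}$ has mass at least $x/(1+x)$. Taking $x=\eta$ gives the first claim. Taking $x=\eta/2$ gives mass at least $\eta/3$.

At a fixed word, $\psi_{\hat Q}$ has bias at most $k^2/s$, and changes by at most $k/s$ when one draw is replaced. By McDiarmid's inequality, it is within $\eta/4$ of $\psi_Q$ except with probability $Ce^{-s/C}$. By Fubini's theorem and Markov's inequality, except with probability $Ce^{-s/C}$, this accuracy holds at $o$ and at $oa$ for all $a$ outside a set of mass $\eta/12$. Then $Q(A(\hat Q,o))\ge\eta/3-\eta/12$. □

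The *record* of a path in a mistake tree is its list of nodes with the ones concealed. In the *starred* convention each one is replaced by $*$, and we write $o^+:=o*$. In the *plain* convention the ones are deleted, and $o^+:=o$.

For $\mathfrak V\subset\mathfrak F$, let $\mathrm{rk}_Q(\mathfrak V,o)$ be the supremum of the depths of mistake trees for $\mathfrak V$ in which every node lies in $A(Q,oo')$, where $o'$ is the record of the path above that node. The empty class has rank $-1$, and other classes have nonnegative rank. Put $\mathfrak V_{a,y}:=\{f\in\mathfrak V:f(a)=y\}$.

**Lemma 2** *If $0\le\mathrm{rk}_Q(\mathfrak V,o)<\infty$ and $a\in A(Q,o)$, then at least one of $(\mathfrak V_{a,0},oa)$ and $(\mathfrak V_{a,1},o^+)$ has smaller rank than $(\mathfrak V,o)$.*

*Proof* Otherwise join two trees of depth $\mathrm{rk}_Q(\mathfrak V,o)$ under the root $a$ to obtain a deeper one. □

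This is the argument of Littlestone (1988), restricted to free points.

### 4.2 Proof of Theorem 1: (a) implies (b)

For a nonempty finite set $W$, let $\mathfrak F_W$ consist of the members of $\mathfrak F$ that vanish on $W$. A mistake tree of depth $n$ for $\mathfrak F_W$ defines a process. At the current node $a$, toss a fair coin. On heads, output $a$ and follow edge 0. On tails, output a uniform point of $W$ and follow edge 1.

**Lemma 3** *Under this process, every honest penalty has mean at least $(1-2\delta)/4$.*

*Proof* No node lies in $W$, so the past outputs determine the current node. Let $f\in\mathfrak F_W$ realize the final branch, and let $Y$ count its ones. Then $\mathcal R_n(f)=0$ and $\mathcal R(f)=Y/(2n)\le1/2$. Hence $\mathbb E\,pen_n\ge\mathbb EY/(2n)-\delta/2=1/4-\delta/2$. □

Assume (a). There are an honest penalty $\psi=pen_n$ and $\eta\in(0,1]$ with $\psi_Q(\emptyset)+n\eta<(1-2\delta)/4$ for all $Q$. Use the starred convention. For $Q$ uniform on $W$,
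$$\mathrm{rk}_Q(\mathfrak F_W,\emptyset)<n.\tag{4}$$
Otherwise, run the process on a tree witnessing rank at least $n$. Given a branch with record $o$, the mean penalty is $\psi_Q(o)\le\psi_Q(\emptyset)+n\eta$, contradicting Lemma 3.

Let $r=m+ns$ and $L=r+n$, with $s$ and $m$ chosen below. In a mistake tree of depth $L$, follow edge 0 at the first $m$ nodes and call their set $W$. Let $Q$ be uniform on $W$, and start from the state $(\mathfrak V,o)=(\mathfrak F_W,\emptyset)$.

At a node outside $A(Q,o)$, follow edge 0 and keep the state. At a node in $A(Q,o)$, follow an edge that lowers the rank and update the state as in Lemma 2. The class $\mathfrak V$ contains every function realizing the path, so it is never empty. By (4), there are fewer than $n$ updates.

Within the first $r$ zeros we therefore meet $s$ consecutive zeros outside one set $A(Q,o)$. From there on, follow edge 0.

Accordingly, let $T$ consist of the tuples $(z_1,\dots,z_r)$ for which there are $t\in[m,r-s]$ and a word $o$ of length below $n$ in the letters $*,z_{m+1},\dots,z_t$ such that
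$$z_{t+1},\dots,z_{t+s}\notin A(\hat Q,o).$$
Here $\hat Q$ is the empirical measure of $z_1,\dots,z_m$. The branch just constructed verifies Condition 1(ii).

Under $P^r$, once $t$ and the indices in $o$ are fixed, the measure $\hat Q$, the word $o$ and the $s$ displayed points are independent. Lemma 1 gives
$$P^r(T)\le(ns+1)^{n+1}\left[(1-\eta/4)^s+Ce^{-m/C}\right].$$
Choosing first $s$ and then $m$ large gives Condition 1(i). □

### 4.3 Proof of Theorem 1: (b) implies (c)

Take $\psi=1_T$, $\eta=1/(4r)$ and the plain convention. Along a branch whose nodes are all free, $\psi_Q$ evaluated at the first $r$ zeros is at most $1/2+r\eta<1$. These zeros do not form an element of $T$. Hence
$$\mathrm{rk}_Q(\mathfrak F,\emptyset)<L\quad\text{for every }Q.\tag{5}$$

It follows that the VC dimension $d$ of $\mathfrak F$ is at most $2L/\eta$. Indeed, let $Q$ be uniform on a larger shattered set. By Lemma 1, every free set contains more than $L$ of its points. We could then build a tree of depth $L$ with free nodes and no repetition along a branch, contrary to (5).

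We may assume that $n$ is large, since the penalty one is always honest. Put $\Lambda:=\ln n$. Fix a power of two $m$ with $\Lambda^4\le m<n$, and set
$$I:=\{m+1,\dots,\min(2m,n)\},\qquad\Gamma:=\sqrt m\,\Lambda^2.$$
Sums over $t$ range over $I$.

Using independent auxiliary randomness, draw a *ghost* $Z'_t$ from each $P_t$. Given $\mathcal F_n$, the ghosts are independent with laws $P_t$. Given $\mathcal F_{t-1}$ and the earlier ghosts, $Z_t$ and $Z_t'$ are independent with law $P_t$.

#### 4.3.1 Covering by forecasters

Choose $s=O(\Lambda)$ so that the probability bound in Lemma 1 is below $(n+1)^{-L}$. A *forecaster* is specified by:

- $s$ indices in $\{1,\dots,m\}$, whose observations define an empirical measure $Q$;
- fewer than $L$ update times in $I$, each marked *real* or *ghost*.

Indexing by update times follows Ben-David et al. (2009).

The state $(\mathfrak V,o)$ starts at $(\mathfrak F,\emptyset)$. At each time, the forecaster is *awake* on $A(Q,o)$. At a point $a$ of this set it predicts 1 if $\mathrm{rk}_Q(\mathfrak V_{a,0},oa)<\mathrm{rk}_Q(\mathfrak V,o)$, and 0 otherwise. After a real update at time $t$, the state becomes $(\mathfrak V_{Z_t,0},oZ_t)$. After a ghost update it becomes $(\mathfrak V_{Z_t',1},o)$. Thus the set on which it is awake does not depend on the values of the ghosts.

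On a given realization, a forecaster *follows* $f$ if its updates are exactly those produced by this rule:

- make a ghost update if it is awake at $Z'_t$, predicts 0 there, and $f(Z'_t)=1$;
- failing that, make a real update if it is awake at $Z_t$, predicts 1 there, and $f(Z_t)=0$.

Each such update keeps $f$ in $\mathfrak V$ and lowers the rank, by Lemma 2. By (5), for every choice of the $s$ indices there is a forecaster that follows $f$.

A *committee* is a list of forecasters. Let $U_t$ be the set on which none of them is awake at time $t$, and put
$$E:=\{(j,t):j\le m,\ t\in I,\ Z_j\in U_t\}.$$

**Lemma 4** *Let $C_1=4\cdot16^L$. There is an integer $J\le C\sqrt m$ such that, for every realization and every $f\in\mathfrak F$, some committee of at most $J$ forecasters following $f$ has $|E|\le C_1m\Gamma$.*

*Proof* Take a power of two $N$ with $\sqrt m/(2\Lambda^2)<N\le\sqrt m/\Lambda^2$. Divide $(m,2m]$ into $N$ slots, each of length at most $2\Gamma$. We add forecasters one at a time, starting from the empty committee.

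Suppose that $|E|>C_1m\Gamma$, and let $e_j$ count the pairs of $E$ in row $j$. Rows with $e_j\ge2\cdot16^L\Gamma$ contain at least half of $E$. In each such row, no slot holds more than a fraction $16^{-L}$ of the pairs.

Apply Lemma 7 to each of these rows, and then the pigeonhole principle. We obtain a set $S$ of rows and $L$ disjoint time intervals such that
$$\sum_{j\in S}e_j\ge\frac{|E|}{CN\Lambda},$$
and every row $j\in S$ has at least $e_j/C$ pairs in each interval.

Let $Q_0$ be the probability measure proportional to $\sum_{j\in S}e_j\delta_{Z_j}$. By Lemma 1 and a union bound, there are $s$ indices in $S$ whose empirical measure $Q$ satisfies $Q_0(A(Q,o))\ge\eta/4$ for every word $o$ of length below $L$ in $Z_1,\dots,Z_n$.

Add the forecaster with these indices that follows $f$. It has fewer than $L$ updates, so one of the intervals contains none. Throughout that interval it is awake on a fixed set of $Q_0$-mass at least $\eta/4$. It therefore removes at least $|E|/(CN\Lambda)$ pairs from $E$.

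Initially $|E|\le m^2$, so the procedure stops within $CN\Lambda^2\le C\sqrt m$ steps. □

From now on committees have at most $J$ members. Their number is at most
$$\exp\{CJ(s+L)\Lambda\}\le e^{C\Gamma}.\tag{6}$$

#### 4.3.2 The test

The sample *passes at $m$* if both of the following hold:

(T1) $\sum_t|f-g|(Z_t)\le\Gamma$ whenever $f,g\in\mathfrak F$ agree on $Z_1,\dots,Z_m$;

(T2) $\sum_t1_{U_t}(Z_t)\le C_2\Gamma$ for every committee with $|E|\le C_1m\Gamma$.

This is a Borel event determined by the observed sample.

**Lemma 5** *If $C_2$ is large enough, an iid sample fails at $m$ with probability at most $n^{-2}$.*

*Proof* By Sauer's lemma, the functions $|f-g|$ have at most $(2m+1)^{2d}$ traces on the observations up to the end of $I$. Under a random permutation, a given set of more than $\Gamma$ positions falls entirely in $I$ with probability at most $2^{-\Gamma}$. So (T1) fails with probability at most $(2m+1)^{2d}2^{-\Gamma}$.

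For (T2), fix a committee. Let $K$ be the set of indices and update times in its specification, so that $|K|\le C\Gamma$. Condition on the observations indexed by $K$, which fixes all the $U_t$. Put $w:=m^{-1}\sum_t1_{U_t}\in[0,1]$ and
$$X:=\sum_{j\le m,\ j\notin K}w(Z_j)\le\frac{|E|}{m},\qquad Y:=\sum_{t\in I\setminus K}1_{U_t}(Z_t).$$
The summands are conditionally independent, and $\mathbb EY\le mPw\le\mathbb EX+|K|$. By (2), $\mathbb Ee^{Y/3-X}\le e^{|K|/2}$.

By Markov's inequality and (6), with probability at least $1-e^{-\Gamma}$ every committee satisfies
$$\sum_t1_{U_t}(Z_t)\le Y+|K|\le3|E|/m+C\Gamma.$$
This gives (T2). The stated probability bound follows from $\Gamma\ge\Lambda^4$. □

**Lemma 6** *There is a constant $C$ such that, for every adapted sequence, the probability that the sample passes at $m$ and $\sup_f\sum_t[P_tf-f(Z_t)]>C\Gamma$ is at most $n^{-2}$.*

*Proof* Enumerate $\mathfrak F$, and let $g_f$ be its first member agreeing with $f$ on $Z_1,\dots,Z_m$. These functions form an $\mathcal F_m$-measurable list $\mathfrak G$ of length at most $(m+1)^d$.

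For a committee, let $u_t(z)=0$ if some member is awake at $z$ at time $t$ and predicts 0 there. Let $u_t(z)=1$ otherwise. For $g\in\mathfrak G$, put $v_t:=u_t(1-g)$.

For a fixed committee and a fixed position in $\mathfrak G$, the function $v_t$ depends only on observations and ghosts before time $t$. Lower bounds on ranks are analytic conditions, so this dependence is universally measurable, which suffices after completion. By (2), the successive products of $\exp\{v_t(Z'_t)/3-v_t(Z_t)\}$ form a supermartingale. By (6), outside an event of probability $e^{-\Gamma}$,
$$\sum_tv_t(Z'_t)\le3\sum_tv_t(Z_t)+C\Gamma\tag{7}$$
for all committees and all $g\in\mathfrak G$.

Suppose that (7) holds and the sample passes. Given $f$, use $g=g_f$ and the committee from Lemma 4. At most $JL$ times carry an update. At every other time, the update rule ensures that
$$f(Z'_t)\le u_t(Z'_t),\qquad u_t(Z_t)\le f(Z_t)+1_{U_t}(Z_t).$$
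By (T1) and (T2), $\sum_tv_t(Z_t)\le JL+\Gamma+C_2\Gamma$. Consequently, for some constant $C_3\ge4$,
$$\sum_t[f(1-g_f)](Z'_t)\le C_3\Gamma\quad\text{for all }f\in\mathfrak F.\tag{8}$$

Let $\mathcal B\in\mathcal F_n$ be the event that the sample passes and $\sum_tP_t[f(1-g_f)]>2C_3\Gamma$ for some $f$. On $\mathcal B$, choose the first such $f$. Given $\mathcal F_n$, the left side of (8) is a sum of independent Bernoulli variables with mean above $2C_3\Gamma$. By Chebyshev's inequality, it violates (8) with probability at least $1/2$. Hence $\Pr(\mathcal B)\le2e^{-\Gamma}$.

Finally,
$$\sum_t[P_tf-f(Z_t)]\le\sum_tP_t[f(1-g_f)]+\sum_t[P_tg_f-g_f(Z_t)]+\sum_t|f-g_f|(Z_t).$$
If the sample passes and $\mathcal B$ does not occur, the first and third sums are $O(\Gamma)$. By Azuma's inequality, the second is at most $\Gamma$ for all $f$, except with probability $(m+1)^de^{-2\Lambda^4}$. □

The blocks $I$ cover all but at most $2\Lambda^4$ times. There are at most $\log_2n$ blocks, and their values of $\Gamma$ sum to $O(\sqrt n\Lambda^2)$.

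Let the penalty be $Cn^{-1/2}\Lambda^2$ if the sample passes at every $m$, and one otherwise. By Lemma 6, its failure probability is at most $1/n\le\delta$ for large $n$. By Lemma 5, its mean under any iid law is at most $Cn^{-1/2}\Lambda^2+1/n$. This proves Theorem 1. □

### 4.4 Proof of other results

*Proof of Proposition 1* We use the Ramsey method of Alon et al. (2019). By their Theorem 3, due to Shelah and Hodges, there are arbitrarily long sequences $x_j\in\mathcal Z$ and $f_i\in\mathfrak F$ with $f_i(x_j)=1\{i\le j\}$.

Fix $m$ and $\epsilon>0$. By Ramsey's theorem, some set $X$ of $2^{m+n+1}$ of these points has all its $n$-element subsets penalized within $\epsilon$ of one constant. Bisection gives a mistake tree of depth $m+n$ with nodes in $X$. Let $W$ be the first $m$ nodes of its all-zero branch, and run the process of Lemma 3 on the subtree below them.

Both this process and an iid uniform sample from $X$ consist of distinct points with probability at least $1-n^2/m$. Their mean penalties thus differ by at most $2\epsilon+2n^2/m$. Apply Lemma 3, and let $m\to\infty$ and $\epsilon\to0$. □

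*Proof of Theorem 2* Consider the class of Sect. 3. The proof has four steps.

*Rigidity.* Let $z\in B_i$ and $z'\in B_j$ belong to a chain, with $i<j$. The first level at which the sum in (1) is nonzero identifies $p_i$. The symbol $D_{p_i}$ tells which point has the lower level. The value of the sum identifies $B_1,\dots,B_{i-1}$ and $p_j$. Hence every chain covering $z$ and $z'$ begins with $B_1,\dots,B_i$ and contains $B_j$.

*VC dimension.* Take three points covered by one chain. If their tags are not all equal, choose two of them from the two highest occupied cylinders. By rigidity, every chain covering these two covers the third. If the tags are equal, the nonempty traces on the three points are traces of cylinders, which are nested or disjoint. In neither case are the points shattered.

*Condition 1.* Restricted to any $m$ symbols, $D$ has at most $3\binom m2+1\le2m^2$ runs, because each pair of symbols switches at most three times.

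Let $\mathfrak U$ consist of all cylinders and all sets
$$\{z\in\mathcal Z_n:\xi\in\{D_p:p\in G\}\setminus\Xi_0\},\tag{9}$$
where $n$ is arbitrary, $G$ is an interval and $|\Xi_0|\le1$. The bound on runs shows that the sets (9) have polynomially many traces on $m$ points. So do the cylinders, and $\mathfrak U$ is a VC class.

Put $M=2+m+4m^2$, $r=m+Ms$ and $L=r+M$. In a mistake tree of depth $L$, take $m$ zeros, forming a set $W$, and then a one, $b$. From here on, keep a set $U\in\mathfrak U$ disjoint from $W$. Follow edge 0 at nodes in $U$. At a node outside $U$, follow edge 1 and choose $U$ anew.

Initially, $U$ is the largest cylinder that contains $b$ and misses $W$. It exists, and contains the cylinder of $b$ in any chain realizing the path. The next one therefore has a different tag.

From then on, rigidity determines the cylinders of all the ones. Let $p$ be the second highest of their levels. Each further one lies in a new cylinder of level above $p$, since otherwise its label would have been forced. In particular, the ones have distinct tags.

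Cut $D$ into at most $2m^2$ segments, each containing at most one of the tags of $W$. Let $U$ be the set (9) for the segment containing $p$, with that tag removed. A new one either has a tag of $W$, which happens at most $m$ times, or has its level in a later segment. After two events of the second kind, $p$ lies in a later segment. So there are at most $M$ ones.

Within the first $r$ zeros we thus meet $s$ consecutive zeros in a single $U$. Continue with zeros from there. Let $T$ be the set of tuples for which some $U\in\mathfrak U$ misses the first $m$ coordinates and contains $s$ consecutive later ones. Condition 1(ii) holds. Separating the cases $P(U)>1/2$ and $P(U)\le1/2$, the VC inequality gives
$$P^r(T)\le Ce^{-m/C}+Cre^{-s/C}.$$
Choose first $m$ and then $s$ large to obtain Condition 1(i).

*Lower bound.* As in the example of Zhou et al. (2026), the loss will mark outcomes that were possible but did not occur.

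Draw iid uniform tags $\xi_1,\dots,\xi_n\in\Xi$. With $H$ as in Lemma 8, choose $t_1<\dots<t_H$ and $p_1<\dots<p_H$ such that the symbols $\xi_{t_j}=D_{p_j}$ are distinct. For each $t$, draw two independent uniform *raw* points of $\mathcal Z_n$ with tag $\xi_t$. Denote all this randomness by $\omega$.

Given $\omega$, define a process as follows. At times other than the $t_j$, output the first raw point. At time $t_j$, a chain $B_1,\dots,B_{j-1}$ has been built. In both raw points, overwrite the entries $z_k(\xi_{t_i})$, for $i<j$ and $k\le p_i$, with the values required by (1). Output one of the two resulting points according to a fair coin. Call the other $c^j$, and let $B_j$ be its cylinder of level $p_j$.

For fixed $\omega$, the past outputs determine the current chain. So $P_{t_j}$ gives mass at least $1/2$ to $c^j$, and the indicator $f$ of the final chain has $\mathcal R(f)\ge H/(2n)$.

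The level one entry of a point at its own tag is never overwritten. Hence each output lies in the chain with probability at most $1/q_1$, and $\Pr(\mathcal R_n(f)>0)\le1/n$. Apply honesty for each $\omega$ and average to obtain
$$\Pr\{pen_n<H/(2n)\}\le\delta+1/n.\tag{10}$$

It remains to identify the unconditional law of the sample. Condition on the tags and the coins. By induction on the level, final entries of level $k$ depend only on raw entries of level at most $k$.

Condition also on the raw entries of level below $k$. This fixes the right side of (1) at level $k$. An observed entry of level $k$ is then either raw, or a constant minus $c^i_k(\xi_{t_j})$ for some $i<j$. This last entry is raw, because $c^i$ was overwritten only at earlier tags. Different observed entries use different raw entries, so they are conditionally independent and uniform.

Proceeding through the levels, and then averaging over the tags, shows that the sample is exactly iid uniform on $\mathcal Z_n$. The theorem follows from (10) and Lemma 8. □

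*Proof of Theorem 3* The potential used here is related to the shattering probabilities of Goel et al. (2023).

Let $d$ be the VC dimension of the definable family. Choose $k$ with $(2k+1)^d/\binom{2k}k\le1/16$. For $x,y\in\mathcal Z^k$, let $\chi(x,y)$ indicate that some member of the family is zero on $x$ and one on $y$. Each trace on $2k$ points fits at most one split into $x$ and $y$. By exchangeability, $\int\chi\,dP^{2k}\le1/16$.

Let $\mathfrak U$ be the family of sets obtained from $\chi$ by fixing all arguments except one coordinate of $y$. It is definable, hence a VC class.

Put $\eta=1/(4k)$, $r=k+s+ks$ and $L=r+k$. Given an $r$-tuple, let $x$ be its first $k$ coordinates, let $Q$ be the empirical measure of the next $s$, and set $\psi=\chi(x,\cdot)$. Place the tuple in $T$ if either of the following holds:

- $\psi_Q(\emptyset)>1/2$;
- some later window of $s$ consecutive coordinates has an empirical measure differing from $Q$ by more than $\eta$ on a member of $\mathfrak U$.

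The set $T$ is definable, hence Borel. For large $s$,
$$P^r(T)\le2(1/16+k^2/s)+Cre^{-s/C}\le1/2.$$

Suppose that a mistake tree of depth $L$ violates Condition 1(ii). Begin with $k+s$ zeros, which determine $x$ and $Q$. Then $\psi_Q(\emptyset)\le1/2$.

Let $o$ be the list of ones taken so far, with $|o|<k$. Consider the next $s$ nodes on the all-zero continuation. They are among the first $r$ zeros of that branch, so their empirical measure is within $\eta$ of $Q$ on $\mathfrak U$. The function $a\mapsto\psi_Q(oa)$ is an average of indicators of members of $\mathfrak U$. By (3), one of these nodes satisfies $\psi_Q(oa)\le\psi_Q(o)+\eta$. Proceed to it and follow edge 1.

After $k$ such steps, $\chi(x,o)=\psi_Q(o)\le3/4$. But a function realizing the path shows that $\chi(x,o)=1$, a contradiction. □

### 4.5 Supplementary lemmata

The first lemma is a weak form, for measures, of the interval chain bounds of Alon et al. (2008).

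**Lemma 7** *Fix $L$. For every power of two $N$, there is a list of at most $CN\ln(2N)$ tuples, each consisting of $L$ disjoint intervals of $\{1,\dots,N\}$, with the following property. Every probability measure $\mu$ on $\{1,\dots,N\}$ with atoms at most $16^{-L}$ gives mass at least $16^{-L}/2$ to each interval of some listed tuple.*

*Proof* First suppose only that the atoms are at most $4^{-L}$. Descend the dyadic tree to a leaf, always choosing a heavier half. For $0\le l\le L$, let $G_l$ be the first interval on this path with mass at most $4^{-l}$. Then $\mu(G_l)\ge4^{-l}/2$, so $\mu(G_{l-1}\setminus G_l)\ge4^{-l}$ for $l\ge1$.

Each difference $G_{l-1}\setminus G_l$ consists of at most two intervals. Taking the heavier one gives $L$ disjoint intervals of mass at least $4^{-L}/2$. They are determined by the leaf, $L$ depths and $L$ sides. So at most $Nh(N)$ tuples arise, where $h(N):=(2\log_2(2N))^L$.

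Now let $b$ be the least power of two that is at least $\min(N,h(N))$. Group the points into consecutive runs of length $b$. If every run has mass at most $4^{-L}$, then $b\ge h(N)$. Applying the first step to the runs requires at most $N$ tuples.

Otherwise, apply the first step to the conditional measure on a run of mass above $4^{-L}$. Over all runs, this requires at most $Nh(b)\le CN\ln(2N)$ tuples, since $b\le2h(N)$. □

Hart and Sharir (1986) proved that there are sequences on $N$ symbols, of length at least $cN\alpha(N)$, with no equal neighbours and no subsequence $xyxyx$ with $x\ne y$. The use made of them below is close to that of Cibulka and Kynčl (2012) in counting permutations.

**Lemma 8** *For large $n$, there is a finite sequence $D$ over a finite alphabet $\Xi$, with no subsequence $xyxyx$ for $x\ne y$, such that the following holds. Let $H$ be the greatest length of a subsequence of distinct symbols common to $D$ and an iid uniform word of length $n$. Then $H\ge c\sqrt{n\alpha(n)}$ with probability tending to one.*

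*Proof* Put $k=\lfloor c_0\alpha(n)\rfloor$, $\ell=\lfloor\sqrt{n/(8k)}\rfloor$ and $N=2k\ell$. For large $n$ we have $N\ge\sqrt n$, so $\alpha(N)\ge\alpha(n)-O(1)$. If $c_0$ is small, there is a Hart–Sharir sequence of length $kN$ on at most $N$ symbols.

Cut it greedily into maximal blocks of distinct symbols. Each block but the last contains an occurrence of some $y$ between two occurrences of some $x\ne y$. This must be the first or last occurrence of $y$ in the sequence. So there are at most $2N+1$ blocks. Subdivide them into at most $4N$ blocks of length at most $k$.

Give a new name to each successive group of at most $k$ occurrences of a symbol. This creates no forbidden alternation and uses at most $2N$ symbols. Call the result $D$, and enlarge the alphabet to exactly $2N$ symbols.

Since $4N\ell\le n$, we can assign successive windows of length $\ell$ in the random word to the blocks. A position of $D$ is *hit* if its symbol appears in the window of its block. This has probability $p\in[1/(8k),1/(4k)]$. Two distinct positions are both hit with probability at most $p^2$, since hits are independent across blocks and negatively correlated within a block.

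Call a hit *isolated* if no other hit shares its symbol or its block. Each position is an isolated hit with probability at least $p(1-2kp)\ge1/(16k)$. The isolated hits form a common subsequence of distinct symbols. Hence $\mathbb EH\ge N/16$, which is of order $\sqrt{n\alpha(n)}$.

Changing one letter changes $H$ by at most one, so $\operatorname{Var}H\le n/2$ by the Efron–Stein inequality. Chebyshev's inequality completes the proof. □
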